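# On the asymptotics of penalized splines with log-concave priors

Claude

*Autonomous unpublished manuscript*

## Summary

We study the posterior mean of a spline with $K$ equal knot intervals when the $m$th-order differences of its B-spline coefficients are independent with a common log-concave prior. Examples are the Bayesian lasso and priors that impose monotonicity or convexity. For every response vector, the posterior mean solves the estimating equation of a penalized spline whose penalty is the Cramér transform of the prior, up to an error controlled by the degrees of freedom. At an interior point where the regression function is smooth, and under conditions on the design, on $K$ and on the scale of the prior, we obtain the asymptotic bias and the equivalent kernel. When the bias does not dominate, we also obtain a normal limit and a Bernstein–von Mises theorem. The kernel is always Silverman's, but the bandwidth depends in general on the regression function, and for a fixed prior it increases with $K$. Finally, suppose that $K/n^{1/2}\to\infty$ and that the regression function is continuous and not a polynomial of degree at most $m$. For well-conditioned designs, every prior in our class that forces the differences to be nonnegative then has error at least of order $K/n$, however it is tuned.

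*Some key words:* Asymptotic bias; Bernstein–von Mises theorem; Cramér transform; Equivalent kernel; Log-concavity; Number of knots; P-spline; Shape constraint.

## 1. Introduction

Let $y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, with fixed $x_i\in[0,1]$. The errors are independent and identically distributed with mean zero, known variance $\sigma^2>0$ and finite moments of all orders. They need not be normal. We model $f$ by $f_b=\sum_{k=1}^d b_kB_k$, where $B_1,\ldots,B_d$ are the $d=K+p$ B-splines of degree $p$ with knots at the multiples of $1/K$. The degree $p\ge0$ and the difference order $m\ge1$ are fixed, while $K$ grows with $n$.

Write $Y=(y_1,\ldots,y_n)'$ and $X=\{B_k(x_i)\}$, and assume that $X'X$ is nonsingular. With $\Delta b_k=b_k-b_{k-1}$, put $z_k=K^m\Delta^mb_k$ for $k=m+1,\ldots,d$, or in matrix form $z=K^mDb$. Thus $z_k$ is a discrete $m$th derivative. Given a convex function $V$, consider the posterior density proportional to

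$$
\exp\Big\{-\frac{\|Y-Xb\|^2}{2\sigma^2}-\sum_{k=m+1}^dV(z_k)\Big\}.\tag{1}
$$

We denote its mean by $\hat b$, and write $\hat z=K^mD\hat b$ and $\hat f=f_{\hat b}$.

For quadratic $V$, $\hat f$ is the P-spline of Eilers & Marx (1996). Taking $V$ proportional to $|z|$ gives Bayesian trend filtering with a Laplace prior (Roualdes, 2015; Faulkner & Minin, 2018). Taking $V=\infty$ on the negative half-line makes the coefficients increasing if $m=1$ and convex if $m=2$. Such restrictions are a standard way to impose shape in Bayesian regression (Neelon & Dunson, 2004; Brezger & Steiner, 2008).

Li & Ruppert (2008) asked which choices in the construction of a P-spline affect its limit distribution. For quadratic $V$ and small $p$ and $m$, they found that the estimator behaves like a kernel smoother, that $m$ determines the kernel, and that $K$ is immaterial once it is large enough. Their argument inverts a banded matrix. For other $V$ there is no such matrix, since $\hat b$ is a ratio of integrals whose dimension tends to infinity.

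This paper takes up the same question for general convex $V$, which may be asymmetric, nondifferentiable or infinite in places. Theorem 1 replaces the normal equations. It shows that the penalty governing the posterior mean is the Cramér transform of $e^{-V}$. Theorem 2 uses this to find the bias, the equivalent kernel and the posterior limit at smooth interior points, under the rate conditions of §3·1. The conclusion about the kernel survives, but the conclusion about the knots does not. For example, take the flat prior on increasing coefficients, an increasing $f$ with $f'(x)>0$, a design density $g$, and $K$ of order $n^\gamma$ with $1/3<\gamma<1$. The equivalent kernel is then double-exponential, with bandwidth

$$
\frac{\sigma}{f'(x)}\Big\{\frac{K}{ng(x)}\Big\}^{1/2}.
$$

Adding knots makes the fit smoother. Theorem 3 locates the number of knots at which credible intervals fail. Theorem 4 shows that no other log-concave prior on nonnegative differences removes the effect.

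The theory for quadratic penalties now covers general $p$ and $m$ and the transition to regression splines; see Claeskens et al. (2009), Wang et al. (2011), Xiao et al. (2012), Schwarz & Krivobokova (2016) and Xiao (2019). Posterior contraction rates are known for conditionally Gaussian splines (Bach & Klein, 2026) and for series priors of Laplace type (Agapiou et al., 2021; Agapiou & Wang, 2024). Pointwise coverage has been studied for Gaussian priors (Yang et al., 2017) and for projections of Gaussian posteriors onto monotone functions (Chakraborty & Ghosal, 2021). These results do not give the limit distribution of $\hat f(x)$ for nonquadratic $V$.

Several earlier ideas are close to ours. Lassas & Siltanen (2004) proved that a rescaled total variation prior becomes Gaussian as its grid is refined. Gelman (1996) observed that a flat prior on increasing convex sequences becomes highly informative on a fine grid. Penalization by a Cramér transform is called maximum entropy on the mean, and Gamboa & Gassiat (1997) related it to Bayes estimation through large deviations; see also Vaisbourd et al. (2022). Mean-field approximations to regression posteriors are studied by Lacker et al. (2022) under strong log-concavity, and by Lee et al. (2025) at low signal-to-noise ratio. Our contribution is a finite-sample error bound that holds for every log-concave prior, can be localized, and is accurate enough to yield pointwise limit distributions.

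## 2. The effective penalty

### 2·1. Overview

Call $V:\mathbb R\to[0,\infty]$ *admissible* if it is convex, finite on an interval of positive length, and not constant on $\mathbb R$. We do not require $e^{-V}$ to be integrable. Let $\mathcal Z$ be the interior of $\{V<\infty\}$, and define

$$
\Lambda(\theta)=\log\int e^{\theta u-V(u)}\,du,\qquad I(z)=\sup_\theta\{\theta z-\Lambda(\theta)\}.\tag{2}
$$

The function $I$ is the Cramér transform. Since $\Lambda$ is finite exactly on a nonempty open interval, $\Lambda'$ maps that interval bijectively onto $\mathcal Z$, with inverse $I'$ (Brown, 1986, Ch. 3). For $z\in\mathcal Z$, let $\pi_z$ be the density proportional to $\exp\{I'(z)u-V(u)\}$. It has mean $z$ and standard deviation

$$
s(z)=I''(z)^{-1/2}.
$$

In words, $s(z)$ is the spread of the prior after it has been tilted to have mean $z$. It is constant when $V$ is quadratic.

### 2·2. An estimating equation for the posterior mean

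The degrees of freedom of the fit are

$$
\mathrm{df}=\sum_i\frac{\partial\hat f(x_i)}{\partial y_i}=\sigma^{-2}\sum_i\operatorname{var}\{f_b(x_i)\mid Y\}.
$$

Let $\tilde b$ be the penalized spline with penalty $I$, that is, the minimizer of $\|Y-Xb\|^2/(2\sigma^2)+\sum_kI(z_k)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every admissible $V$, every design with $X'X$ nonsingular and every $Y$, there are numbers $t_k\in\mathbb R$ and $\ell_k\in[0,1]$ such that*

$$
X'(Y-X\hat b)=\sigma^2K^mD't,\tag{3}
$$

$$
|t_k-I'(\hat z_k)|\le\frac{C\ell_k}{s(\hat z_k)},\qquad\sum_k\ell_k=\mathrm{df}-m.\tag{4}
$$

*Moreover,*

$$
\|X(\hat b-\tilde b)\|^2\le C\sigma^2\sum_k\ell_k^2.\tag{5}
$$

All proofs are in the Appendix.

If $t_k$ were equal to $I'(\hat z_k)$, then (3) would be the estimating equation for $\tilde b$. The number $\ell_k$ is the share of the degrees of freedom used by the $k$th difference. It matters that the bound in (4) is linear in $\ell_k$. With $N$ knots per bandwidth, a typical $\ell_k$ should be of order $N^{-1}$, while noise moves $s(\hat z_k)t_k$ by about $N^{-1/2}$. A bound of order $\ell_k^{1/2}$ would be as large as the noise.

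The proof of Theorem 1 uses only that $X$ has full column rank and that $D$ has full row rank with a null space of dimension $m$. It also allows $V$ to vary with $k$. The theorem therefore applies to any normal linear model of full rank with independent log-concave priors on its coefficients.

## 3. Estimation at interior points

### 3·1. Conditions

Fix $x\in(0,1)$. The function $V$ may depend on $n$, but not on $Y$.

*Condition 1.* The eigenvalues of $(K/n)X'X$ lie between two positive constants.

*Condition 2.* There are a positive Lipschitz density $g$ on $[0,1]$ and a constant $C$ such that, for all intervals $J\subset[0,1]$,

$$
\Big|\#\{i:x_i\in J\}-n\int_Jg\Big|\le C(1+n|J|)^{1/2}\log n.
$$

Both conditions hold when the $x_i$ are equally spaced quantiles of $g$ and $n/K$ exceeds a large enough constant. By Bernstein's inequality, they hold with probability tending to one for a random sample from $g$ if $K\log n=o(n)$.

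*Condition 3.* The function $f$ has $m$ continuous derivatives on $[0,1]$, and $2m$ continuous derivatives near $x$.

Put $s_0=s\{f^{(m)}(x)\}$ and $\bar V=\sup_{u\in[0,1]}V\{f^{(m)}(u)\}$. The equivalent bandwidth will be

$$
h=\Big\{\frac{\sigma^2K}{ng(x)s_0^2}\Big\}^{1/(2m)}.\tag{6}
$$

*Condition 4.* The function $V$ is admissible, $f^{(m)}(x)\in\mathcal Z$, $s_0$ is bounded away from zero, and $h^{2m}\bar V\to0$. For some $\eta>0$ and all large $n$, $h\le n^{-\eta}$ and $Kh\ge n^\eta$.

Suppose that $V$ does not depend on $n$, that $\bar V<\infty$ and that $f^{(m)}(x)\in\mathcal Z$. Then Condition 4 holds for $K$ of order $n^\gamma$ whenever $1/(2m+1)<\gamma<1$.

### 3·2. The limit distribution

Define

$$
H_m(u)=\frac1{2\pi}\int\frac{e^{\mathrm i\omega u}}{1+\omega^{2m}}\,d\omega.
$$

Then $H_1(u)=e^{-|u|}/2$, and $H_2$ is the cubic smoothing spline kernel of Silverman (1984). Parseval's identity and an integration by parts give $\int H_m^2=\{1-1/(2m)\}H_m(0)$.

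**Theorem 2.** *Assume Conditions 1–4, and that either $p\ge m-1$ or $nh=o(K^{2p+2})$. Then*

$$
\hat f(x)-f(x)=\mathcal B_n(x)+\frac1{nhg(x)}\sum_{i=1}^nH_m\Big(\frac{x_i-x}h\Big)\epsilon_i+o_p\{(nh)^{-1/2}+h^{2m}\},\tag{7}
$$

*where*

$$
\mathcal B_n(x)=(-1)^{m+1}\frac{\sigma^2K}{ng(x)}\,\frac{d^m}{dx^m}I'\{f^{(m)}(x)\}=O(h^{2m}).\tag{8}
$$

*(i) If $nh^{4m+1}=O(1)$, then*

$$
\{nhg(x)\}^{1/2}\{\hat f(x)-f(x)-\mathcal B_n(x)\}\to N\Big(0,\sigma^2\int H_m^2\Big)
$$

*in distribution. Also, the posterior law of $\{nhg(x)\}^{1/2}\{f_b(x)-\hat f(x)\}$ converges weakly, in probability, to $N\{0,\sigma^2H_m(0)\}$.*

*(ii) If $nh^{4m+1}\to\infty$, then the posterior law of $h^{-2m}\{f_b(x)-\hat f(x)\}$ converges weakly, in probability, to the point mass at zero.*

The prior does not affect the kernel, but it enters in two other places. By (6), the bandwidth depends on $f^{(m)}(x)$. By (8), the bias need not be that of a kernel estimator with this bandwidth. For $m=1$ the bias is $h^2f''(x)$, whereas for $m=2$ it is

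$$
-h^4\Big[f^{(4)}(x)-\frac{2s'\{f''(x)\}}{s_0}f^{(3)}(x)^2\Big].
$$

The extra terms become negligible if $s_0\to\infty$, because $|I^{(j)}|\le C_js^{-j}$ by (A3). In that case

$$
\mathcal B_n(x)=(-1)^{m+1}h^{2m}\{f^{(2m)}(x)+o(1)\},
$$

as for a quadratic penalty. When $h$ has the usual order $n^{-1/(4m+1)}$, the requirement $s_0\to\infty$ says that $K/n^{(2m+1)/(4m+1)}\to\infty$. The shape of the prior is therefore immaterial well above $n^{3/5}$ knots for $m=1$, and well above $n^{5/9}$ knots for $m=2$.

*Example 1.* Let $V(z)=\lambda|z|/K$, so that the penalty is $\lambda$ times a discrete total variation of the $(m-1)$th derivative. With $\mu=K/\lambda$ we have $\Lambda(\theta)=\log(2\mu)-\log(1-\mu^2\theta^2)$, and hence

$$
I'(z)=\frac{z}{\mu\{\mu+(\mu^2+z^2)^{1/2}\}},\qquad s^2(z)=\mu^2+z^2+\mu(\mu^2+z^2)^{1/2}.
$$

Suppose that Conditions 1–3 hold, $p\ge m-1$, $f^{(m)}(x)\ne0$, and $K$ has order $n^\gamma$ with $1/(2m+1)<\gamma<1$. If $\lambda/K\to\infty$ and $\lambda/n\to0$, then Theorem 2 applies. Near $f^{(m)}(x)$, the function $s^2(z)$ and its derivatives converge to those of $z^2$. Throughout this range the leading terms of (7) do not involve $\lambda$. The number of knots has become the smoothing parameter.

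## 4. Shape constraints

### 4·1. The flat prior

Let $V=0$ on $[0,\infty)$ and $V=\infty$ elsewhere. Then (1) is the likelihood restricted to the cone $\{Db\ge0\}$, and its mode is the constrained least-squares spline. Here $\pi_z$ is exponential, $I'(z)=-1/z$ and $s(z)=z$.

**Theorem 3.** *Use the flat prior on $\{Db\ge0\}$. Assume Conditions 1–3, $p\ge m-1$, $f^{(m)}\ge0$ on $[0,1]$ and $f^{(m)}(x)>0$. Let $K\sim Cn^\gamma$ with $C>0$ and $1/(2m+1)<\gamma<1$. Then (7) holds with*

$$
h=\Big\{\frac{\sigma^2K}{ng(x)f^{(m)}(x)^2}\Big\}^{1/(2m)},\qquad
\mathcal B_n(x)=(-1)^m\frac{\sigma^2K}{ng(x)}\Big(\frac1{f^{(m)}}\Big)^{(m)}(x).\tag{9}
$$

*Put $\gamma^*=(2m+1)/(4m+1)$, and consider the equal-tailed credible interval for $f(x)$ of level $1-\alpha$.*

*(i) If $\gamma<\gamma^*$, its coverage tends to $2\Phi[\{2m/(2m-1)\}^{1/2}\Phi^{-1}(1-\alpha/2)]-1$, where $\Phi$ is the standard normal distribution function.*

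*(ii) If $\gamma=\gamma^*$, then $n^{2m/(4m+1)}\{\hat f(x)-f(x)\}$ has a nondegenerate normal limit.*

*(iii) If $\gamma>\gamma^*$ and $(1/f^{(m)})^{(m)}(x)\ne0$, then $\{\hat f(x)-f(x)\}/\mathcal B_n(x)\to1$ in probability, and the coverage tends to zero.*

*Example 2.* For increasing step functions, $p=0$ and $m=1$, the bias is $\sigma^2Kf''(x)/\{ng(x)f'(x)^2\}$. With about $n^{3/5}$ steps the posterior mean converges at rate $n^{-2/5}$, although no roughness penalty was imposed. A nominal 95% interval has limiting coverage 99·4% for $1/3<\gamma<3/5$. For $3/5<\gamma<1$ its limiting coverage is zero wherever $f''(x)\ne0$.

The smoothing comes from volume. Near a given increasing curve, the logarithm of the volume of increasing sequences is roughly a constant plus $K\int\log f'$. Averaging over the cone therefore acts as a roughness penalty whose weight is $K$.

### 4·2. A maximum number of knots

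A log-concave density on $[0,\infty)$ has coefficient of variation at most one (Barlow & Proschan, 1975). Hence $s(z)\le z$ for every prior that enforces the constraint, and the flat prior gives the smallest possible bandwidth in (6). This suggests that tuning cannot undo the oversmoothing.

The next result confirms this without Conditions 2–4. Let $\mathcal V_+$ be the set of admissible $V$ that are infinite on $(-\infty,0)$. Write $\hat f_V$ and $\Pi_V(\cdot\mid Y)$ for the corresponding posterior mean and posterior, and put $\|u\|_n^2=n^{-1}\sum_iu(x_i)^2$.

**Theorem 4.** *Assume Condition 1 and $K/n^{1/2}\to\infty$. Let $f$ be continuous on $[0,1]$ and not a polynomial of degree at most $m$. Then there is $c>0$ such that*

$$
\operatorname{pr}\Big(\inf_{V\in\mathcal V_+}\|\hat f_V-f\|_n\ge2cK/n\Big)\to1,
$$

*and $\sup_{V\in\mathcal V_+}\Pi_V(\|f_b-f\|_n\le cK/n\mid Y)\to0$ in probability.*

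The infimum is inside the probability, so the first bound covers every data-driven choice of the scale and shape of the prior. A hierarchical posterior is a mixture of the $\Pi_V(\cdot\mid Y)$, so the second bound covers every hyperprior on $\mathcal V_+$.

In particular, all these posteriors are inconsistent when $K$ is proportional to $n$, even if $f$ is smooth and satisfies the constraint strictly. A rate $n^{-\beta/(2\beta+1)}$, with $\beta>0$, is possible only if $K=O\{n^{(\beta+1)/(2\beta+1)}\}$.

## 5. Concluding remarks

### 5·1. Comparison with quadratic penalties

For a Gaussian prior, $s_0$ is a free parameter. An increase of $K$ in (6) can then be offset by an increase of $s_0$, which explains why surplus knots are harmless. Under a sign constraint $s_0\le f^{(m)}(x)$, and this compensation is unavailable. The usual advice to take many knots and let the penalty control the fit should therefore not be carried over to the constrained priors of §4.

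### 5·2. Limitations

Theorem 2 concerns interior points, known $\sigma$ and a nonrandom prior. Its condition on $s_0$ means that $K$ is at least of order $nh^{2m}$. For quadratic $V$ this restriction is unnecessary, by the results cited in §1. Theorem 3 excludes points where $f^{(m)}(x)=0$, although $f^{(m)}$ may vanish elsewhere.

All our results assume that the prior and the constraint act on differences of the same order, and all use log-concavity. They say nothing about heavy-tailed priors or priors with an atom at zero.

## Appendix

### Technical details

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Propositions A1 and A3 and in the proof of Theorem 1. Elsewhere they do not depend on $n$, or on $V$ beyond the constants in the stated conditions.

We use three standard facts. First, marginals of log-concave functions are log-concave (Prékopa, 1973). Secondly, if $\pi=e^{-W}$ is a log-concave density with mean zero and variance one, then, with absolute constants,

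$$
\pi(u)\le Ce^{-c|u|}\quad(u\in\mathbb R),\qquad\pi(u)\ge c\quad(|u|\le2c_0);\tag{A1}
$$

see Lovász & Vempala (2007, §5). By convexity, $W$ is then uniformly bounded and Lipschitz on $[-c_0,c_0]$. Thirdly, multiplying a normal density by a log-concave function cannot increase its covariance matrix (Brascamp & Lieb, 1976), so

$$
\operatorname{cov}(b\mid Y)\le\sigma^2(X'X)^{-1}.\tag{A2}
$$

By (A1), the $j$th standardized cumulant $\kappa_j(z)$ of $\pi_z$ is bounded by a constant depending only on $j$. Differentiation gives $s'=\kappa_3/2$ and $s\kappa_j'=\kappa_{j+1}-j\kappa_j\kappa_3/2$. By induction, $s^jI^{(j)}$ is a polynomial in these cumulants for $j\ge2$. Thus, for $z\in\mathcal Z$,

$$
z\pm c_0s(z)\in\mathcal Z,\qquad|s'(z)|\le C_0,\qquad|I^{(j)}(z)|\le C_js(z)^{-j}\quad(j\ge2).\tag{A3}
$$

The bound on $s'$ is the self-concordance property used by Bubeck & Eldan (2019).

**Proposition A1.** *Let $\pi=e^{-W}$ be a positive log-concave density with mean zero, variance one and $W'$ Lipschitz. Let $q=\pi e^\phi$ be a density with mean zero, where $\phi$ is concave and continuously differentiable. Put $\ell=-\operatorname{cov}_q\{u,\phi'(u)\}$. Then $\operatorname{var}_q(u)\le1$ and $|E_q\phi'|\le C\ell$.*

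*Proof.* The variance bound is a crossing argument, as in Whitt (1985). The set $\{q\ge\pi\}$ is an interval. If it is unbounded, equality of the means forces $q=\pi$. If it is $[u_1,u_2]$, then $\int(u-u_1)(u-u_2)(q-\pi)\le0$, which gives the bound.

Consider the Stein kernel (Stein, 1986)

$$
\tau(u)=\pi(u)^{-1}\int_u^\infty v\pi(v)\,dv=-\pi(u)^{-1}\int_{-\infty}^uv\pi(v)\,dv\ge0.
$$

Let $S$ be the survival function of $\pi$. The hazard $\pi/S$ is increasing, so it is at least $\pi(0)\ge c$ on $[0,\infty)$. For $u\ge0$ this gives

$$
\int_u^\infty v\pi(v)\,dv=uS(u)+\int_u^\infty S\le C(1+u)\pi(u).
$$

By reflection, $\tau(u)\le C(1+|u|)$ for all $u$. On $[-c_0,c_0]$, (A1) shows that $\tau\ge c$ and that $\tau'=\tau W'-u$ is bounded. Hence $|\tau(u)-\tau(0)|\le C|u|$ for all $u$. The density $q$ is log-concave with mean zero and variance at most one. By (A1) it gives mass at least $c$ to $[-c_0,c_0]$, so $E_q\tau\ge c$.

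Put $\omega(u)=|\phi'(u)-\phi'(0)|$. Since $\phi'$ decreases and $E_qu=0$, we have $\ell=E_q(|u|\omega)$. On $u>0$ both $u$ and $\omega$ increase, so Chebyshev's association inequality gives

$$
E_q(u\omega;u>0)\ge E_q(u;u>0)E_q(\omega;u>0)=\tfrac12E_q|u|\,E_q(\omega;u>0).
$$

Adding the corresponding bound for $u<0$ yields $E_q|u|\,E_q\omega\le2\ell$. Therefore

$$
|\operatorname{cov}_q(\tau,\phi')|\le CE_q(|u|\omega)+CE_q|u|\,E_q\omega\le C\ell.
$$

Finally, $(\tau\pi)'=-u\pi$, so integration by parts gives $E_q(\tau\phi')=E_qu=0$. Thus $E_q\tau\,|E_q\phi'|\le C\ell$. □

*Proof of (3) and (4).* Suppose first that $V$ is finite and smooth with bounded second derivative. Let $P(b)$ be the negative of the exponent in (1), and take moments under the posterior. Define

$$
t_k=EV'(z_k),\qquad\ell_k=1-\operatorname{cov}\{z_k,V'(z_k)\}.
$$

Integration by parts gives $E\,\partial_jP=0$ and $\operatorname{cov}(b_j,\partial_jP)=1$. The first identity is (3). Summing the second over $j$ gives $d=\mathrm{df}+\sum_k(1-\ell_k)$, which is the equality in (4).

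By Prékopa's theorem, $z_k$ has density $\exp(-V+\phi_k)$ with $\phi_k$ concave. Integration by parts in one dimension gives $t_k=E\phi_k'(z_k)$ and $\ell_k=-\operatorname{cov}\{z_k,\phi_k'(z_k)\}$. Monotonicity of $V'$ and $\phi_k'$ shows that $0\le\ell_k\le1$.

The density of $z_k$ has the same mean as $\pi_{\hat z_k}$. The logarithm of their ratio is concave, with derivative $\phi_k'-I'(\hat z_k)$. After standardization, Proposition A1 gives the inequality in (4), and also

$$
\operatorname{var}(z_k\mid Y)\le s^2(\hat z_k).\tag{A4}
$$

Since $t_k(\hat z_k-u)=E\{V'(z_k)(z_k-u)\}-(1-\ell_k)$, convexity gives a further inequality:

$$
t_k(\hat z_k-u)\ge V(\hat z_k)-V(u)-1\qquad(u\in\mathbb R).\tag{A5}
$$

For general $V$, let $e^{-V_\vartheta}$ be the convolution of $e^{-V}$ with the $N(0,\vartheta)$ density. Then $V_\vartheta\ge0$, $0\le V_\vartheta''\le1/\vartheta$ and $\Lambda_\vartheta(\theta)=\Lambda(\theta)+\vartheta\theta^2/2$. As $\vartheta\to0$, the functions $V_\vartheta$, $I_\vartheta'$ and $s_\vartheta$ converge locally uniformly on $\mathcal Z$. Posterior moments converge by dominated convergence, and each limit $\hat z_k$ lies in $\mathcal Z$. The vector $t$ converges by (3), because $D'$ is injective. Define $(\ell_k)$ as a subsequential limit. Then (3), (4), (A4) and (A5) pass to the limit. At an endpoint $u$ of $\mathcal Z$, (A5) follows because $V(u)$ is at least its limit from within $\mathcal Z$. □

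The next result localizes the equality in (4).

**Proposition A2.** *Under Condition 1, for every set $\mathcal K$ of consecutive indices and every $\varsigma>0$,*

$$
\sum_{k\in\mathcal K}\ell_k\le C+C\,\frac{(n\varsigma^2)^{1/(2m+1)}}K\sum_{k\in\mathcal K}\Big\{1+\frac{s(\hat z_k)}\varsigma\Big\}.
$$

*Proof.* By the preceding approximation we may take $V$ smooth. Let $\mathcal S$ index the $|\mathcal K|+m$ coefficients that enter $z_k$, $k\in\mathcal K$. Write $P=P_1+P_2$, where $P_1$ contains the terms $V(z_k)$ for $k\in\mathcal K$ and the squared residuals that involve only coefficients in $\mathcal S$. Then $P_2$ depends on $b_{\mathcal S}$ only through $b_{\mathcal T}$, where $\mathcal T$ consists of the first and last $\max(m,p)$ indices of $\mathcal S$.

Integrate $e^{-P_1}$ over the coordinates in $\mathcal S\setminus\mathcal T$, and $e^{-P_2}$ over those outside $\mathcal S$. This shows that $b_{\mathcal T}$ has density proportional to $\exp(-\bar P_1-\bar P_2)$, with both $\bar P_1$ and $\bar P_2$ convex. Moreover $E(\partial_jP_2\mid b_{\mathcal T})=\partial_j\bar P_2$ for $j\in\mathcal T$. As $\nabla\bar P_1$ is monotone,

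$$
\sum_{j\in\mathcal S}\operatorname{cov}(b_j,\partial_jP_2)=|\mathcal T|-\sum_{j\in\mathcal T}\operatorname{cov}(b_j,\partial_j\bar P_1)\le|\mathcal T|.
$$

By Condition 1,

$$
\sum_{j\in\mathcal S}\operatorname{cov}(b_j,\partial_jP_1)\le\sum_{k\in\mathcal K}(1-\ell_k)+C\frac nK\sum_{j\in\mathcal S}\operatorname{var}(b_j).
$$

The two left-hand sides add to $|\mathcal S|$, so

$$
\sum_{k\in\mathcal K}\ell_k\le C+C\frac nK\sum_{j\in\mathcal S}\operatorname{var}(b_j).\tag{A6}
$$

Put $L=K(n\varsigma^2)^{-1/(2m+1)}$. If $L<1$, the proposition follows from $\ell_k\le1$. Otherwise give each $k\in\mathcal K$ the weight $1+s(\hat z_k)/\varsigma$, and the other indices of $\mathcal S$ weight one. Cut $\mathcal S$ from left to right into maximal blocks whose weight, omitting the first index of the block, is at most $L$. The number of blocks is at most one plus the total weight divided by $L$.

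A block has at most $L+1$ indices. On it, $b-\hat b$ differs from a polynomial sequence of degree less than $m$ by at most $CL^{m-1}K^{-m}\sum|z_k-\hat z_k|$, the sum being over differences contained in the block. By (A4) and Minkowski's inequality, the expected squared Euclidean distance of $b-\hat b$ from these polynomials is at most $CL^{2m+1}K^{-2m}\varsigma^2=CK/n$. Its projection onto them has expected squared norm at most $CmK/n$, by (A2). Each block therefore contributes at most $C$ to the right-hand side of (A6). □

Write $Q(u)=\min(u^2,|u|)$.

**Proposition A3.** *Fix $k$ and $z^\circ\in\mathcal Z$. Put $s^\circ=s(z^\circ)$, $Z=(\hat z_k-z^\circ)/s^\circ$ and $\psi=s^\circ\{t_k-I'(z^\circ)\}$. Then*

$$
Z\psi\ge c\{Q(Z)+Q(\psi)\}-C\ell_k^2,\tag{A7}
$$

$$
|Z-\psi|\le C\{Q(Z)+Q(\psi)+\ell_k\}.\tag{A8}
$$

*Proof.* Let $e^{-W}$ be the standardized version of $\pi_{z^\circ}$. Then (A5) reads $\psi(Z-v)\ge W(Z)-W(v)-1$. Taking $v=c_0\operatorname{sign}(\psi)$ and using (A1), we obtain $Z\psi\ge c_0|\psi|+c|Z|-C$. This proves (A7) when $\ell_k\ge c_1$, for any fixed $c_1>0$.

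The function $\varsigma(v)=s(z^\circ+s^\circ v)/s^\circ$ is $C_0$-Lipschitz, with $\varsigma(0)=1$. By (4),

$$
\psi=J+e,\qquad J=\int_0^Z\varsigma(v)^{-2}\,dv,\qquad|e|\le C\ell_k/\varsigma(Z).
$$

Put $\varrho=|Z|/\varsigma(Z)$. The bounds $\varsigma(v)\le1+C_0|v|$ and $\varsigma(v)\le\varsigma(Z)+C_0|v-Z|$ give

$$
ZJ\ge\frac{Z^2}{1+C_0|Z|},\qquad ZJ\ge\frac{\varrho^2}{1+C_0\varrho}.
$$

If $\ell_k<c_1$ and $c_1$ is small enough, then $|Ze|\le C\ell_k\varrho\le ZJ/2+C\ell_k^2$. Hence $Z\psi\ge ZJ/2-C\ell_k^2$. To finish (A7), it is enough to show that $Q(\psi)\le C(ZJ+\ell_k^2)$ for such $\ell_k$.

If $|Z|\le1/(2C_0)$, then $|J-Z|\le CZ^2$ and $|e|\le C\ell_k$. This gives the required bound and also (A8). If $|Z|>1/(2C_0)$, the required bound follows from $|\psi|\le2C_0(ZJ+|Ze|)$. In that case $Q(Z)\ge c$, so (A8) follows from $|Z|+|\psi|\le Q(Z)+Q(\psi)+2$. □

*Proof of (5).* The function $I$ is convex and lower semicontinuous. By (A3), $I''(z)\ge c_0^2\operatorname{dist}(z,\partial\mathcal Z)^{-2}$, so $I$ tends to infinity at finite endpoints of $\mathcal Z$. Hence $\tilde b$ exists, is unique, and satisfies (3) with $I'(\tilde z_k)$ in place of $t_k$, where $\tilde z=K^mD\tilde b$. Subtracting the two equations gives

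$$
\|X(\hat b-\tilde b)\|^2=-\sigma^2\sum_k(\hat z_k-\tilde z_k)\{t_k-I'(\tilde z_k)\}.
$$

Now apply (A7) with $z^\circ=\tilde z_k$. This completes the proof of Theorem 1. □

We need two facts about sequences. For $2\le N\le n$, define

$$
a_k=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{\mathrm ik\omega}}{1+\{2N\sin(\omega/2)\}^{2m}}\,d\omega\qquad(k\in\mathbb Z).
$$

With $D$ acting on doubly infinite sequences, $a+N^{2m}D'Da$ is the unit sequence at zero. Also $\sum_ka_k=1$.

**Proposition A4.** *(i) As $N\to\infty$, $\sup_k|Na_k-H_m(k/N)|\to0$. Moreover,*

$$
|a_k|\le CN^{-1}e^{-c|k|/N},\qquad|N^j\Delta^ja_k|\le CN^{-1}(\log n)e^{-c|k|/N}\quad(1\le j\le m).
$$

*(ii) Let $\langle\cdot\rangle$ denote an average over an interval of $r$ integers, using only differences contained in the interval. For $0\le j<m$, $\beta\in\{1,2\}$, $\kappa>0$ and all large $r$, every sequence $v$ satisfies*

$$
r^j\langle|\Delta^jv|^\beta\rangle^{1/\beta}\le\kappa r^m\langle|\Delta^mv|^\beta\rangle^{1/\beta}+C_\kappa\langle|v|\rangle.
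$$

*Proof.* The limit in (i) follows by rescaling $\omega$ and dominated convergence. For the bounds, use periodicity to shift the contour by $\mathrm ic\operatorname{sign}(k)/N$. Throughout the strip, $u=2N\sin(\omega/2)$ has imaginary part at most $2c$ in modulus. For small $c$ this implies $|1+u^{2m}|\ge c'(1+|u|^{2m})$. Applying $N^j\Delta^j$ multiplies the integrand by a factor of modulus at most $C|u|^j$. The integral of $|u|^j/(1+|u|^{2m})$ is $O(N^{-1})$ for $j\le2m-2$, and $O(N^{-1}\log N)$ for $j=2m-1$.

For (ii), take a block of length $L$ and subtract the polynomial that interpolates $v$ at its first $m$ points. Equivalence of norms on polynomials shows that $L^j\max|\Delta^jv|$ is at most $C$ times the block average of $|v|+L^m|\Delta^mv|$. Now cover the interval by blocks with bounded overlap, taking $L/r$ small in terms of $\kappa$. □

*Proof of Theorem 2.* Steps 2 and 3 adapt the Caccioppoli inequality and the iteration over scales from elliptic regularity theory (Giaquinta, 1983).

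*Notation.* Extend $f$ to $\mathbb R$ by keeping $f^{(m)}$ constant on each side of $[0,1]$. Let $\bar x_k$ be the centre of the support of $B_k$. We use two reference vectors.

The first is $b_k^*=f(\bar x_k)$. Each of its scaled differences $z_k^*$ is an average of $f^{(m)}$, so $V(z_k^*)\le\bar V$.

The second, $b^0$, is a quasi-interpolant. Its $k$th entry is a fixed finite linear combination of the values $f(\bar x_k+j/K)$, chosen to reproduce polynomials of degree less than $p'=\min(p+1,m)$. Then $b_k^0-b_k^*=O(K^{-1})$ and

$$
\sup_{[0,1]}|f_{b^0}-f|=O(K^{-p'})=o\{(nh)^{-1/2}\}.\tag{A9}
$$

For $p<m-1$ the last equality is assumed. For $p\ge m-1$ it holds because $nhK^{-2m}\le C(Kh)^{1-2m}s_0^{-2}$. The scaled differences of $b^0$ have the form $z_k^0=F_n(\bar x_k)$, where $F_n\to f^{(m)}$ in $C^m$ near $x$, and $F_n-f^{(m)}=O(K^{-1})$ there.

Let $\bar x_{k_0}$ be the centre nearest to $x$. Call $\{k:|k-k_0|\le r\}$ the window of radius $r$, and let $\langle\cdot\rangle_r$ denote the average over it. Take $r_0$ to be a small fixed multiple of $K$. Since $s_0\ge c$, on this window $z_k^0$ and $z_k^*$ are within a small multiple of $s_0$ of $f^{(m)}(x)$. By (A3), they lie in an interval on which $s_0/2\le s\le2s_0$. On the window put $t_k^0=I'(z_k^0)$.

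Let $M=ng(x)/K$ and $N=Kh$, so that $\sigma M^{-1/2}=s_0h^m$. Condition 1 implies $K\le n$. Define

$$
U=\frac{\hat b-b^0}{s_0h^m},\quad Z=\frac{\hat z-z^0}{s_0}=N^mDU,\quad\psi=s_0(t-t^0),\quad A=\frac{X'X}M,\quad\xi=\frac{X'\epsilon}{\sigma M^{1/2}}.
$$

The matrix $A$ is banded and its eigenvalues lie in $[c,C]$. Inside the window, (3) becomes

$$
AU+N^mD'\psi=\xi+\zeta,\qquad\zeta=\frac{X'(EY-Xb^0)}{\sigma M^{1/2}}-s_0N^mD't^0.\tag{A10}
$$

Put

$$
\nu=N^{-1/2}+h^m/s_0,\qquad\delta=N^{-2m/(2m+1)}+\nu^2.
$$

Both are $O(n^{-c})$. The first term of $\zeta_k$ is $o(N^{-1/2})$ by (A9). By (A3), the derivatives $I^{(j)}$, $2\le j\le m+2$, are $O(s_0^{-2})$ on the relevant interval. The chain rule then gives $|\zeta_k|\le C\nu$ throughout the window, and the order bound in (8). It also gives, uniformly on windows of radius $o(K)$,

$$
\zeta_k=\mathcal B_n(x)/(s_0h^m)+o(\nu).\tag{A11}
$$

To treat the posterior law at the same time, multiply (1) by $\exp\{v(MN)^{1/2}f_b(x)/\sigma\}$, where $|v|\le1$. Since $X$ has full column rank, this amounts to a change of $Y$, so all preceding results apply. Its only effect on the right-hand side of (A10) is to add $vN^{1/2}B_k(x)$ to $\xi_k$. In Steps 1–4, $\xi$ includes this term and $\hat b$ is the tilted mean.

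Extend $\xi$ by zero, and put $\bar\xi=a*\xi$ and $w=N^mD\bar\xi$. Then $\xi=\bar\xi+N^mD'w$. By Proposition A4, the random parts of $\bar\xi_k$ and $w_k$ are linear in the errors, with variance $O(N^{-1}\log^2n)$. The tilt contributes $O(N^{-1/2}\log n)$ to each. Apply Rosenthal's inequality with a sufficiently high moment and a union bound, and apply Markov's inequality to $\|\xi\|^2$. With probability tending to one, for all $|v|\le1$,

$$
\|\xi\|^2\le K/h,\qquad\max_{1\le k\le d}(|\bar\xi_k|+|w_k|)\le\delta^{1/2}.\tag{A12}
$$

Steps 1–4 are deterministic on this event and uniform in $v$.

*Step 1: a global bound.* Let $U^*=(\hat b-b^*)/(s_0h^m)$. Multiply (3) by $(\hat b-b^*)'/\sigma^2$ and use $f_{b^*}-f=O(K^{-1})$. This gives

$$
c\|U^*\|^2+\sum_kt_k(\hat z_k-z_k^*)\le C(\|\xi\|^2+M/K)=o(Kh^{-2m}).\tag{A13}
$$

By (A5), every summand on the left is at least $-\bar V-1$.

For $k$ in the window, write $s^*=s(z_k^*)$. Applying (A1) to $\pi_{z_k^*}$ gives

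$$
V(z_k^*\pm c_0s^*)=V(z_k^*)\pm c_0s^*I'(z_k^*)+O(1).
$$

As $V\ge0$, it follows that $s^*|I'(z_k^*)|$ and both values on the left are at most $C(\bar V+1)$. Taking $u=z_k^*+c_0s^*\operatorname{sign}(t_k)$ in (A5) now gives

$$
t_k(\hat z_k-z_k^*)\ge c_0s^*|t_k|-C(\bar V+1).
$$

Also $s_0|t_k^0-I'(z_k^*)|\le C$, $|U_k-U_k^*|\le C/(Kh^m)$ and $\bar V+1=o(h^{-2m})$. Hence (A13) implies

$$
\langle U^2\rangle_{r_0}+\langle|\psi|\rangle_{r_0}=o(h^{-2m}).\tag{A14}
$$

*Step 2: halving the window.* Define $\mathcal E(r)=\langle U^2+Q(Z)+Q(\psi)\rangle_r$. We claim that, for each $\kappa>0$, all large $n$ and $N\le r\le r_0$,

$$
\mathcal E(r/2)\le\kappa\langle U^2\rangle_r+C_\kappa(N/r)^{2m}\langle|\psi|\rangle_r^2+C\langle\ell\rangle_r+C_\kappa\delta.\tag{A15}
$$

Put $\varphi=\psi-w$. By (A10) and (A12),

$$
AU+N^mD'\varphi=\bar\xi+\zeta=O(\delta^{1/2})\tag{A16}
$$

coordinatewise. Let $\chi_k=\chi\{(k-k_0)/r\}$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Multiply (A16) by $\chi_k^2U_k$ and sum. Since $Z=N^mDU$,

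$$
\sum_k\chi_k^2U_k(AU)_k+\sum_k\chi_k^2Z_k\varphi_k=\sum_k\chi_k^2U_k(\bar\xi_k+\zeta_k)+N^mU'\{D'(\chi^2\varphi)-\chi^2D'\varphi\}.
$$

We bound the four terms in turn.

Because $A$ is banded and $|\Delta\chi_k|\le C/r$, the first term is at least $c\sum_k\chi_k^2U_k^2-C\langle U^2\rangle_r$.

For the second, apply (A7) with $z^\circ=z_k^0$. Replacing $s(z_k^0)$ by $s_0$ changes only the constants. Since $w_k\to0$ uniformly, $|Z_kw_k|$ is at most an arbitrarily small multiple of $Q(Z_k)$ plus $Cw_k^2$. Thus

$$
Z_k\varphi_k\ge c\{Q(Z_k)+Q(\psi_k)\}-C\ell_k-C\delta.
$$

The third term is at most $Cr\delta^{1/2}\langle U^2\rangle_r^{1/2}$.

By the discrete Leibniz rule, the fourth term is bounded by sums of products $CN^mr^{j-m}|U|\,|\Delta^j\varphi|$ with $j<m$, up to bounded shifts of index. Apply Proposition A4(ii) to $\varphi$ on the window of radius $7r/8$, and bound $N^m\Delta^m\varphi$ by (A16). For any $\kappa'>0$, the fourth term is then at most

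$$
Cr\langle U^2\rangle_r^{1/2}\big[\kappa'\{\langle U^2\rangle_r^{1/2}+\delta^{1/2}\}+C_{\kappa'}(N/r)^m\{\langle|\psi|\rangle_r+\delta^{1/2}\}\big].
$$

Division by $r$ and Young's inequality prove (A15).

*Step 3: iteration.* Let $r_i=2^{-i}r_0$, and let $R$ be the radius in this sequence with $N\log^2n\le R<2N\log^2n$. From (A14), (A15) and $\ell_k\le1$ we obtain $\mathcal E(r_1)=o(h^{-2m})$.

By (A3), $s(\hat z_k)\le Cs_0(1+|Z_k|)$ in the window. Proposition A2 with $\varsigma=s_0$ therefore gives

$$
\langle\ell\rangle_r\le C\delta\{1+\mathcal E(r)\}\qquad(N\le r\le r_0).\tag{A17}
$$

Since $|u|\le Q(u)^{1/2}+Q(u)$, we also have $\langle|\psi|\rangle_r^2\le2\mathcal E(r)\{1+\mathcal E(r)\}$. Thus (A15) becomes

$$
\mathcal E(r/2)\le\big[\kappa+C\delta+C_\kappa(N/r)^{2m}\{1+\mathcal E(r)\}\big]\mathcal E(r)+C_\kappa\delta.\tag{A18}
$$

Fix $\Gamma\ge2m$ and take $\kappa=2^{-\Gamma-1}$. We show by induction that, for large $n$ and $R\le r_i\le r_1$,

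$$
\mathcal E(r_i)\le(r_i/r_1)^\Gamma\mathcal E(r_1)+2C_\kappa\delta.
$$

This is trivial for $i=1$. If it holds at $r_i$, then

$$
(N/r_i)^{2m}\{1+\mathcal E(r_i)\}\le2(N/R)^{2m}+(N/r_1)^{2m}\mathcal E(r_1)=o(1),
$$

uniformly in $i$. The square bracket in (A18) is then at most $2^{-\Gamma}$, which gives the bound at $r_{i+1}$.

Now $R/r_1=O(h\log^2n)$, $h\le n^{-\eta}$ and $\delta\ge1/n$. Choosing $\Gamma$ large and using (A17), we conclude that

$$
\mathcal E(R)+\langle\ell\rangle_R\le C\delta,\qquad\langle|U|+|Z|+|\psi|\rangle_R\le C\delta^{1/2}.\tag{A19}
$$

*Step 4: linearization.* In this step $\lesssim$ hides constants and powers of $\log n$. Fix $j$ with $B_j(x)\ne0$. Let $a^j$ be the sequence $(a_{k-j})$, set to zero outside the window of radius $R/2$. By Proposition A4(i), the truncation causes errors smaller than every power of $1/n$. Up to such an error, $U_j=U'a^j+Z'N^mDa^j$. Combining this with the inner product of (A10) and $a^j$ gives, to the same accuracy,

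$$
U_j=(\xi+\zeta)'a^j+(Z-\psi)'N^mDa^j-U'(Aa^j-a^j).\tag{A20}
$$

In the window of radius $R$, (A3) gives $|s(z_k^0)/s_0-1|\lesssim h$. By (A8) and (A19), $\langle|Z-\psi|\rangle_R\lesssim\delta+h\delta^{1/2}$. The second term on the right of (A20) has the same bound, because $|N^mDa^j|\lesssim1/N$.

For the third term, let $\alpha_k=M^{-1}\sum_iB_k(x_i)$ be the $k$th row sum of $A$. Bandedness gives $|(Aa^j)_k-\alpha_ka_k^j|\lesssim N^{-2}$. By Conditions 1 and 2, partial sums of $\alpha_k-1$ within the window are $\lesssim N(h+N^{-1/2})$. Moreover $N\langle|\Delta U|\rangle_R\lesssim\delta^{1/2}$. This follows directly from (A19) if $m=1$, and from (A19) and Proposition A4(ii) with $\beta=1$ otherwise. Hence $\sum_k|\Delta(a_k^jU_k)|\lesssim\delta^{1/2}/N$. Summation by parts shows that the third term is $\lesssim(h+N^{-1/2})\delta^{1/2}$.

Both terms are thus $\lesssim\delta+h\delta^{1/2}$. We have $\delta/\nu\le N^{-1/6}+\nu$. Also $\nu\ge h^m/s_0=h^{2m}M^{1/2}/\sigma\ge ch^{2m}$, so

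$$
h\delta^{1/2}/\nu\le h+h\nu^{-1/(2m+1)}\le Ch^{1/(2m+1)}.
$$

These ratios are $O(n^{-c})$, which absorbs the logarithms. Using (A11), $\sum_ka_k=1$ and $\sum_k|a_k|\le C$, we obtain

$$
U_j=\xi'a^j+\mathcal B_n(x)/(s_0h^m)+o(\nu).\tag{A21}
$$

*Step 5: conclusions.* Take $v=0$, multiply (A21) by $s_0h^mB_j(x)$ and sum over $j$. Note that $s_0h^m\nu=\sigma\{nhg(x)\}^{-1/2}+h^{2m}$. The coefficient of $\epsilon_i$ in the result is

$$
M^{-1}\sum_{j,k}B_j(x)a_k^jB_k(x_i)=\{nhg(x)\}^{-1}\big[H_m\{(x_i-x)/h\}+e_i\big].
$$

By Proposition A4(i), $\max_i|e_i|\to0$ and $|e_i|\le C\exp(-c|x_i-x|/h)$. An interval of length $h$ contains $O(nh)$ design points, so $\sum_ie_i^2=o(nh)$. With (A9), this proves (7). Condition 2 gives $\sum_iH_m^2\{(x_i-x)/h\}\sim nhg(x)\int H_m^2$. The normal limit in (i) now follows from Lyapunov's theorem.

Let $T=\{nhg(x)\}^{1/2}\{f_b(x)-\hat f(x)\}/\sigma$, where $\hat f$ is the untilted mean. The derivative of $\log E(e^{vT}\mid Y)$ is the mean of $T$ under the tilted posterior. Subtracting (A21) at $v=0$ from (A21) at $v$ shows that this derivative equals

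$$
vN\sum_{j,k}B_j(x)B_k(x)a_{k-j}+o(N^{1/2}\nu)=vH_m(0)+o\{1+(nh^{4m+1})^{1/2}\},
$$

uniformly for $|v|\le1$. In case (i), the posterior moment generating function of $T$ therefore converges on $[-1,1]$ to that of $N\{0,H_m(0)\}$. In case (ii), $\log E(e^{\pm T}\mid Y)=o\{(nh^{4m+1})^{1/2}\}$, and Markov's inequality completes the proof. □

*Proof of Theorem 3.* Here $\bar V=0$ and $s_0=f^{(m)}(x)$, so Condition 4 holds, and (6) and (8) reduce to (9). The quantity $nh^{4m+1}$ tends to zero, to a positive constant or to infinity according as $\gamma<\gamma^*$, $\gamma=\gamma^*$ or $\gamma>\gamma^*$.

In the first case the bias is negligible, and the ratio of the limiting posterior and sampling variances is $2m/(2m-1)$. The second case is immediate from Theorem 2(i). In the third, $\mathcal B_n(x)$ has exact order $h^{2m}$ and dominates (7). By Theorem 2(ii), both ends of the credible interval are then within $o_p(h^{2m})$ of $\hat f(x)$. □

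*Proof of Theorem 4.* Order the design points. By Kolmogorov's inequality, $\max_i|\epsilon_1+\cdots+\epsilon_i|=o(K)$ on events whose probability tends to one. Work on these events, and suppose that $\|\hat f_V-f\|_n\le\kappa K/n$ for some $V\in\mathcal V_+$, where $\kappa\le1$. We derive a contradiction for small $\kappa$ and large $n$. No constant or $o(1)$ term below depends on $V$ or $\kappa$.

By (3), $\sigma^2K^mt$ is, up to sign and a shift of index, the $m$-fold cumulative sum of $X'(Y-X\hat b)$. Each function $\sum_{j\le k}B_j$ is nonincreasing on $[0,1]$ with values in $[0,1]$. By Abel summation, the first cumulative sum is at most $n\|\hat f_V-f\|_n+o(K)$ in modulus. Hence

$$
\max_k|t_k|\le C\kappa+o(1).\tag{A22}
$$

Extend $f$ continuously and put $b_k^*=f(\bar x_k)$. Condition 1 and uniform continuity give $K^{-1/2}\|\hat b-b^*\|\le C\kappa+o(1)$. For each fixed smooth $\chi$ with compact support in $(0,1)$, summation by parts then gives

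$$
K^{-1}\sum_k\chi(\bar x_k)\hat z_k=(-1)^m\int\chi^{(m)}f+O(\kappa)+o(1).\tag{A23}
$$

The distributional derivative $f^{(m+1)}$ is not zero. We can therefore choose such a function $\chi_1$ with $\int\chi_1=0$ and $\int\chi_1^{(m)}f\ne0$.

Let $\mathcal K$ index the $\bar x_k$ in a compact subinterval of $(0,1)$ containing the support of $\chi_1$, and let $\langle\cdot\rangle$ denote the average over $\mathcal K$. All $\hat z_k$ are positive. Applying (A23) to a nonnegative $\chi$ equal to one on this subinterval gives $\langle\hat z\rangle\le C$. By (A3), $s(z)\le z/c_0$. Proposition A2 with $\varsigma=1$ now gives

$$
\langle\ell\rangle\le Cn^{1/(2m+1)}/K=o(1).
$$

Consequently some $j\in\mathcal K$ has $\hat z_j\le C$ and $\ell_j=o(1)$.

Apply Proposition A3 at every $k\in\mathcal K$, with the common reference point $z^\circ=\hat z_j$. Then $s^\circ\le C$, and by (4) and (A22),

$$
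|\psi_k|\le s^\circ|t_k-t_j|+C\ell_j\le C\kappa+o(1).
$$

For small $\kappa$ and large $n$, (A7) implies $Q(Z_k)\le C(\psi_k^2+\ell_k)$. It follows that $\langle|\hat z-z^\circ|\rangle\le C\kappa+o(1)$. Since $\int\chi_1=0$ and $z^\circ\le C$, the left-hand side of (A23) with $\chi=\chi_1$ is $O(\kappa)+o(1)$. For small enough $\kappa$ this contradicts $\int\chi_1^{(m)}f\ne0$. The first assertion follows with $c=\kappa/2$.

For the second assertion, take the empirical inner product of $f_b-f$ with $(\hat f_V-f)/\|\hat f_V-f\|_n$. Its posterior mean is at least $2cK/n$, and its posterior variance is at most $\sigma^2/n$ by (A2). Chebyshev's inequality gives

$$
\Pi_V(\|f_b-f\|_n\le cK/n\mid Y)\le\frac{\sigma^2n}{c^2K^2}\to0,
$$

uniformly in $V\in\mathcal V_+$. □
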